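\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{o_{\mathrm P}(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Trade-offs Among Weak--Noise, Outage and Gross--Error Exponents in Nonlinear Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter is modulated onto $n$ uses of a Gaussian channel, and the estimation error is charged its $\alpha$--th power, $\alpha\ge1$. Merhav studied the trade-off between the exponent $\alpha R$ of this cost, given that there is no outage, and the exponent $\lambda$ of the outage probability. We ask how much further one can go by protecting against large errors better than against small ones. First, we require that errors of any fixed size have probability exponent $\mu$. For $\lambda$ up to the critical value of channel coding, we prove that the least signal--to--noise ratio (SNR) is exactly $\Gamma(R,\lambda)+4[\mu-\lambda]_+$, where $\Gamma(R,\lambda)$ is the SNR at which the sphere--packing exponent at rate $R$ equals $\lambda$. The converse holds for arbitrary modulators. Second, for the original problem with arbitrary modulators and every $\lambda$, we determine the high--SNR power penalty within a factor of 25. It is of the order of $1+\min\{\lambda,\alpha\}$, and so it stays bounded even when outage is forbidden. Finally, an example that satisfies Merhav's regularity assumptions shows that his converse fails when $\lambda$ is sufficiently large.
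\end{abstract}

\section*{I. Introduction}

Suppose that a number $u\in[0,1]$ is to be sent over $n$ uses of the Gaussian channel,
\begin{equation}
Y=f_n(u)+Z,\qquad \|f_n(u)\|^2\le n\gamma,
\end{equation}
where $Z$ is a standard Gaussian vector and $\gamma$ is the signal--to--noise ratio (SNR). A nonlinear modulator $f_n$ can make the typical estimation error exponentially small in $n$. Its drawback is the threshold effect \cite[Chap.~8]{WJ}: occasionally the noise carries the signal to another fold of the signal locus, and the estimate is then far off. How much power must be spent to make such events rare?

Building on K\"oken, G\"und\"uz and Tuncel \cite{KGT}, Merhav \cite{M18} gave this question a precise form. The designer may declare an outage event of probability $e^{-\lambda n}$, and the error cost is averaged over its complement only. Take the cost to be $|t|^\alpha$, and write the resulting average as $e^{-n\alpha R}$. Let $w(\lambda)>0$ solve $w-\ln(1+w)=2\lambda$. Under certain regularity assumptions, Theorem~1 of \cite{M18} asserts that as $\gamma\to\infty$,
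\begin{equation}\label{merhav}
\gamma e^{-2R}\ge 1+w(\lambda)-o(1).
\end{equation}
Theorem~2 there attains this bound for $\lambda\le\frac12\ln\frac e2$, by quantization and lattice coding. We call $\gamma e^{-2R}$ the \emph{power penalty}, since it would tend to one if $R$ were the capacity. The sequel \cite{M19} treats vector parameters in the limit $\lambda\to0$.

That scheme does not distinguish an error of a few quantization cells from one that crosses half of the interval, which suggests unequal error protection. Without outage and with unlimited bandwidth, Burnashev \cite{Bu} showed that nothing is gained in the exponent for $\alpha\ge2$. For limited bandwidth and no outage, Weinberger and Merhav \cite{WM} derived converse bounds with a bounded power penalty, whereas the penalty of quantization and coding grows like $\ln\gamma$. They proposed superposition coding but did not demonstrate a gain. Chung \emph{et al.}\ \cite{CSZH} applied superposition coding to estimation over the binary symmetric channel. In the digital setting, Borade, Nakibo\u{g}lu and Zheng \cite{BNZ} proved that at the capacity of a discrete channel with positive transition probabilities, not even one bit can have a positive error exponent. Nazer, Shkel and Draper \cite{NSD} found the exact exponent of one special \emph{codeword} on the Gaussian channel. Protecting the coarse value of $u$ is a different problem, because each hypothesis to be distinguished is an entire codebook.

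We make two contributions. The first is an exact result. Call an error \emph{gross} if it exceeds a constant that does not depend on $n$, and require that gross errors have probability exponent $\mu$. For all $R>0$ and $\alpha\ge1$, and for $\lambda$ up to a critical value $\lambda_{\rm c}(R)$, we show that the three requirements can be met if and only if
\begin{equation}\label{main}
\gamma\ge\Gamma(R,\lambda)+4[\mu-\lambda]_+ .
\end{equation}
Here $\Gamma(R,\lambda)$ is the SNR at which the sphere--packing exponent at rate $R$ is $\lambda$, and $\lambda_{\rm c}(R)$ increases to $\frac12\ln\frac e2$ as $R\to\infty$. Thus, protection against gross errors costs an \emph{additive} amount of power. In particular, for $\lambda<\frac12\ln\frac e2$, the high--SNR performance of \cite{M18} can be retained with any $\mu=o(\gamma)$, and with no $\mu$ proportional to $\gamma$.

The second contribution concerns the original two--exponent problem. For arbitrary modulators and every $\lambda\in(0,\infty]$, we show that the best high--SNR power penalty lies between
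\begin{equation}\label{sat}
\min\{1+w(\lambda),\,(1+\sqrt\alpha)^2\}\quad\text{and}\quad \min\{4[1+w(\lambda)],\,25(1+\alpha)\}.
\end{equation}
These two quantities are within a factor of 25 of each other. For $\lambda=\infty$, a converse of this order is already in \cite{WM}, and what is new is that this order is achievable. Since the penalty saturates, (\ref{merhav}) cannot hold for all modulators when $\lambda$ is large. A further example shows that for sufficiently large $\lambda$, it fails even under the assumptions of \cite{M18}.

Section II sets up the problem. Section III contains the converse, Section IV contains the three constructions, and Section V lists what remains open.

\section*{II. Notation, Problem Formulation and Assumptions}

We write $a_n\doteq b_n$ if $\frac1n\ln(a_n/b_n)\to0$, and $[x]_+=\max\{x,0\}$. The symbol $\op$ denotes a random quantity that tends to zero in probability as $n\to\infty$.

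A \emph{system} consists of modulators $f_n:[0,1]\to\mathbb R^n$ with $\|f_n(u)\|^2\le n\gamma$, measurable estimators $g_n:\mathbb R^n\to[0,1]$, and measurable outage sets $\calO_n(u)\subset\mathbb R^n$. Let $\hat u=g_n[f_n(u)+Z]$. The system \emph{attains} $(R,\lambda)$ if
\begin{align}
\limsup_{n\to\infty}\frac1n\ln\sup_u\E\{|\hat u-u|^\alpha\mid Z\notin\calO_n(u)\}&\le-\alpha R,\label{c1}\\
\limsup_{n\to\infty}\frac1n\ln\sup_u\Pr\{Z\in\calO_n(u)\}&\le-\lambda.\label{c2}
\end{align}
It attains $(R,\lambda,\mu)$ if, in addition,
\begin{equation}\label{c3}
\limsup_{n\to\infty}\frac1n\ln\sup_u\Pr\{|\hat u-u|>\delta\}\le-\mu\qquad\text{for every }\delta>0.
\end{equation}
Throughout, $\alpha\ge1$, $R>0$ and $0<\lambda\le\infty$. The case $\lambda=\infty$ includes systems with empty outage sets. Three remarks relate this formulation to \cite{M18}.

\begin{enumerate}
\item The probability in (\ref{c3}) is unconditional. A gross error counts whether or not the designer has declared it an outage.

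\item In \cite{M18}, the outage probability is bounded by $e^{-\lambda n}$ with no sub--exponential slack. Our converse covers that case. The system of Theorem~2 meets that constraint, for large $n$, with any smaller $\lambda$. The systems of Theorems~3 and~4 meet it as it stands.

\item We impose no regularity on $f_n$ or $\calO_n$. The assumptions of \cite{M18} will matter only in Theorem~4. Assumption A.1 holds for all power costs. Assumption A.2 divides $[0,1]$ into $M_n=(\gamma/[1+w(\lambda)])^{n/2}$ equal intervals, and asks that $f_n$ be continuous and of finite length on $M_ne^{-o(n)}$ of them. Assumption A.3 asks that a vector in $\calO_n(u)$ stay there when a zero coordinate is made non--zero, and that the non--outage set shrink to a point as the noise variance vanishes.
\end{enumerate}

\section*{III. Converse Bound}

For finite $\lambda$, let $q\in(0,1)$ be the solution of
\begin{equation}\label{q}
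\int_0^R\left(\frac{qe^{-2r}}{1-qe^{-2r}}\right)^2\dd r=\lambda .
\end{equation}
It is unique, because the left--hand side increases continuously from $0$ to $\infty$ with $q$. Define
\begin{equation}\label{defs}
p_0=\frac1{1-qe^{-2R}},\quad p_1=\frac1{1-q},\quad T(R,\lambda)=\frac1{p_0p_1},\quad \Gamma(R,\lambda)=\frac{e^{2R}-1}{T(R,\lambda)},
\end{equation}
and put $T(R,\infty)=0$ and $\Gamma(R,\infty)=\infty$. Carrying out the integration in (\ref{q}) gives
\begin{equation}\label{closed}
2\lambda=p_1-p_0-\ln(p_1/p_0).
\end{equation}
Let $\lambda_{\rm c}(R)$ be the value of the integral at $q=1/2$. Equations (\ref{defs}) and (\ref{closed}) are a parametric form of the sphere--packing exponent, with Gallager parameter $p_1-1$, and $q=1/2$ corresponds to the critical rate \cite[Sect.~7.4]{Ga}. As $R\to\infty$ with $\lambda$ fixed, we have $p_0\to1$ and $p_1\to1+w(\lambda)$, so that
\begin{equation}\label{limit}
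\Gamma(R,\lambda)e^{-2R}\to1+w(\lambda).
\end{equation}

\begin{theorem}
Let $\alpha\ge1$ and $R>0$.
\begin{itemize}
\item[(a)] If a system attains $(R,\lambda)$, where $0<\lambda\le\infty$, then
\[
\gamma\ge\min\{\Gamma(R,\lambda),\ (1+\sqrt\alpha)^2(e^{2R}-1)\}.
\]
\item[(b)] If a system attains $(R,\lambda,\mu)$, where $0<\lambda\le\lambda_{\rm c}(R)$, then
\[
\gamma\ge\Gamma(R,\lambda)+4[\mu-\lambda]_+ .
\]
\end{itemize}
\end{theorem}

Let us first outline the argument. We reveal the signal gradually through a continuous--time Gaussian channel and follow its posterior mean. From this observation we manufacture a fake channel output, and we compute the price, in the exponent, of having the true channel produce it. A first use of this device shows that a system with outage exponent $\lambda$ must still convey $nR$ nats at a certain reduced SNR.

We then take $M$ separated intervals of parameter values and drive their posterior means by \emph{one} Brownian motion. Each interval conveys $nR$ nats, and this forces its posterior mean to stay within squared distance $n(\gamma-\Gamma)$ of a common Gaussian process. Among $M$ such trajectories, two are within squared distance about $2n(\gamma-\Gamma)$ of each other. Their midpoint yields an output that either interval produces at the price $\lambda+(\gamma-\Gamma)/4$, and on that output the estimate is grossly wrong for one of them.

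Several ingredients are borrowed. Test channels go back to Haroutunian \cite{Ha}, and averaging over pairs is the zero--rate argument of \cite{SGB}. Identity (\ref{duncan}) is the pathwise form of Duncan's theorem \cite{Du}, and the entropy power inequality is used as in Bergmans \cite{Be}. Measuring a change of law by the energy of a drift, and comparing laws through a common Brownian motion, are techniques from probability theory; see \cite{Le,EMZ}. For the innovations theorem and Girsanov's theorem, see \cite{LS}.

\medskip\noindent{\bf Proof of Theorem 1.}

\smallskip\noindent\emph{Step 1: The information profile.}
Let $U$ be uniform on a finite set $\calU_n\subset[0,1]$, and let $X=f_n(U)$. Let $B_s$ be a standard Brownian motion in $\mathbb R^n$, independent of $U$. Fix $T\in(0,1]$, and for $0\le s\le T$ define
\[
\xi_s=sX+B_s,\quad m_s=\E\{X\mid\xi_s\},\quad W_s=\xi_s-\int_0^sm_t\dd t,\quad J(s)=\frac1{2n}\int_0^s\|X-m_t\|^2\dd t .
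\]
The vector $\xi_s$ is a sufficient statistic for $U$ given the path up to time $s$. The innovation $W$ is a standard Brownian motion in the filtration of $\xi$. Also, $0\le J'\le2\gamma$.

Since $\mathrm dW=\mathrm dB+(X-m)\dd s$, every square--integrable process $a$ adapted to $\xi$ satisfies
\begin{equation}\label{orth}
\int_0^s\ip{a_t}{X-m_t}\dd t=\int_0^s\ip{a_t}{\mathrm dW_t}-\int_0^s\ip{a_t}{\mathrm dB_t}.
\end{equation}
If $\E\int_0^T\|a_t\|^2\dd t=O(n)$, the It\^o isometry shows that (\ref{orth}) is $O(\sqrt n)$ in $L^2$, uniformly in $s$. We will use this to discard cross terms.

Put $h_s(r)=\frac12\ln[1+\frac sT(e^{2r}-1)]$. Its derivative in $r$ lies in $[0,1]$.

\begin{lemma}
For any sequence of sets $\calU_n$, we have $\E J(s)=\frac1nI(U;\xi_s)$, and
\begin{equation}\label{profile}
J(T)\le\frac1n\ln|\calU_n|+\op,\qquad J(s)\ge h_s(J(T))-\op\quad\text{uniformly in }s.
\end{equation}
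\end{lemma}

\noindent\emph{Proof.}
The information density of $(U,\xi_s)$ is
\begin{equation}\label{dens}
i_s=-\ln\left[\frac1{|\calU_n|}\sum_{u\in\calU_n}\exp\left\{\ip{f_n(u)-X}{B_s}-\frac s2\|f_n(u)-X\|^2\right\}\right]\le\ln|\calU_n|,
\end{equation}
where the inequality comes from the term $u=U$. By It\^o's formula,
\begin{equation}\label{duncan}
i_s=nJ(s)+\int_0^s\ip{X-m_t}{\mathrm dB_t}.
\end{equation}
The last integral has mean zero and variance $O(n)$. This proves the first two claims.

Let $I_u(s)=\frac1n\E\{i_s\mid U=u\}\in[0,2\gamma]$. Given $U$, the expression (\ref{dens}) is $2\sqrt{n\gamma}$--Lipschitz in $B_s$, so its conditional variance is at most $4n\gamma$, by the Gaussian Poincar\'e inequality. Hence $J(s)=I_U(s)+\op$.

Let $\calA\subset\calU_n$ have probability $\pi>0$, and put $I_\calA(s)=\frac1nI(U;\xi_s\mid U\in\calA)$. Then
\[
I_\calA(s)=\E\{I_U(s)\mid U\in\calA\}-\tfrac1nD(P_{\xi_s|U\in\calA}\|P_{\xi_s}),
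\]
and the divergence lies in $[0,\ln(1/\pi)]$. For $0<s<T$, the vector $\xi_s/s$ is distributed as $\xi_T/T$ plus independent Gaussian noise of variance $1/s-1/T$. The entropy power inequality therefore gives
\[
\frac{e^{2I_\calA(s)}}s\ge\frac{e^{2I_\calA(T)}}T+\frac1s-\frac1T,
\]
which is $I_\calA(s)\ge h_s(I_\calA(T))$. Apply this to $\calA=\{u:I_u(T)\ge r,\ I_u(s)\le h_s(r)-\epsilon\}$, if that set is non--empty. We obtain
\[
h_s(r)-\epsilon\ge I_\calA(s)\ge h_s(I_\calA(T))\ge h_s(r)-\tfrac1n\ln(1/\pi),
\]
so $\pi\le e^{-n\epsilon}$. A union bound over the multiples $r$ of $\epsilon$ in $[0,2\gamma]$ shows that $I_U(s)\ge h_s(I_U(T))-2\epsilon$ with probability tending to one. This is the last claim for fixed $s$. It holds uniformly because $J(s)$ and $h_s(J(T))$ are Lipschitz in $s$, with constants independent of $n$. \hfill$\Box$

\medskip\noindent\emph{Step 2: A fake channel output.}
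Let $p$ be a smooth positive function with $\int_0^Tp^2\dd s=1$. Let $b$ be a continuous process adapted to $\xi$, with $\|b_s\|^2\le n\gamma$. Define the fake output and its price by
\begin{equation}\label{fake}
Y'=\int_0^Tp\dd W+\int_0^Tp^2b\dd s,\qquad C_n=\int_0^T(p-1)^2\dd J+\frac1{2n}\int_0^Tp^2\|b-m\|^2\dd s.
\end{equation}

\begin{lemma}
Let $\calA_n(u)\subset\mathbb R^n$ be measurable sets and let $c$ be a constant. If $\limsup_n\Pr\{Y'\in\calA_n(U),\ C_n\le c\}>0$, then
\[
\limsup_{n\to\infty}\frac1n\ln\max_{u\in\calU_n}\Pr\{f_n(u)+Z\in\calA_n(u)\}\ge-c.
\]
\end{lemma}

\noindent\emph{Proof.}
Let $v=(1-p)(X-m)+p(b-m)$ and $\tilde B_s=B_s+\int_0^sv\dd t$. Substitution in (\ref{fake}) gives $Y'=X+\int_0^Tp\dd\tilde B$. The drift $v$ is bounded and adapted to the filtration of $(U,B)$. By Girsanov's theorem, under the measure with density
\[
\Lambda=\exp\left\{-\int_0^T\ip v{\mathrm dB}-\frac12\int_0^T\|v\|^2\dd s\right\},
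\]
$U$ is still uniform and $\tilde B$ is a Brownian motion independent of it. Therefore,
\[
\Pr\{X+Z\in\calA_n(U)\}=\E\{\Lambda\cdot1\{Y'\in\calA_n(U)\}\}.
\]
The stochastic integral in $\Lambda$ is $O(\sqrt n)$ in $L^2$. By (\ref{orth}), so is the cross term in $\int\|v\|^2\dd s$. Hence $-\frac1n\ln\Lambda=C_n+\op$, and the lemma follows. \hfill$\Box$

\medskip
We will use two choices of $p$. The first is the constant $p=T^{-1/2}$. By Lemma~1, it satisfies
\begin{equation}\label{price1}
\int_0^T(p-1)^2\dd J\le(T^{-1/2}-1)^2\cdot\frac1n\ln|\calU_n|+\op .
\end{equation}
The second applies when $T=T(R,\lambda)$ for a finite $\lambda$, and $|\calU_n|\le e^{nR}$. Write $\Gamma=\Gamma(R,\lambda)$, and let
\begin{equation}\label{p}
p(s)=\frac1{1-qe^{-2R}(1+\Gamma s)},\qquad J_0(s)=\frac12\ln(1+\Gamma s)=h_s(R).
\end{equation}
The function $p$ increases from $p_0$ to $p_1$. Since $1/p$ is affine, $\int_0^Tp^2\dd s=Tp_0p_1=1$. The substitution $r=R-J_0(s)$ in (\ref{q}) shows that $\int_0^T(p-1)^2\dd J_0=\lambda$.

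Because $r-h_s(r)$ is non--decreasing, Lemma~1 gives $J(T)-J(s)\le R-J_0(s)+\op$. Integrating by parts,
\begin{equation}\label{price2}
\int_0^T(p-1)^2\dd J=(p_0-1)^2J(T)+\int_0^T[(p-1)^2]'\,[J(T)-J(s)]\dd s\le\lambda+\op .
\end{equation}

\medskip\noindent\emph{Step 3: The system must work at a reduced SNR.}
Let
\[
T_*=\max\{T(R,\lambda),\,(1+\sqrt\alpha)^{-2}\}<1 .
\]

\begin{lemma}
If a system attains $(R,\lambda)$, then every interval $[a,a+\ell]\subset[0,1]$ with $\ell>0$ contains sets $\calU_n$ such that $|\calU_n|\le e^{nR}$ and $\frac1nI(U;\xi_{T_*})\to R$.
\end{lemma}

\noindent\emph{Proof.}
Fix $T\in(T_*,1)$. Then $\kappa=(T^{-1/2}-1)^2<\alpha$, and $T=T(R,\lambda')$ for some $\lambda'<\lambda$. Fix an integer $K$, and let $N=\lfloor e^{nR/K}\rfloor$. With $D_1,\ldots,D_K$ independent and uniform on $\{0,\ldots,N-1\}$, put
\[
U=a+\ell\sum_{k=1}^K2D_k(2N)^{-k}.
\]
Two values of $U$ that differ in one of the first $k$ digits are more than $\ell(2N)^{-k}$ apart. Thus, these digits can be read from $g_n[y]$ unless $y$ lies in
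\[
\calA_n(U)=\{y:|g_n[y]-U|\ge\tfrac12\ell(2N)^{-k}\}.
\]
By (\ref{c1}), (\ref{c2}) and Markov's inequality, the probability of this event on the true channel has exponent at least $\min\{\lambda,\alpha R(K-k)/K\}$, uniformly in $u$.

Consider an index $k$ with $\kappa(K-k+1)<\alpha(K-k)$. Fix $D_1,\ldots,D_{k-1}$, in a way that may depend on $n$, and apply Step~2 to the remaining $N^{K-k+1}$ values of $U$. Take $b=m$, and take the better of the two choices of $p$, the second with $\lambda'$ in place of $\lambda$. By (\ref{price1}) and (\ref{price2}),
\[
C_n\le\min\{\lambda',\kappa R(K-k+1)/K\}+\op .
\]
This minimum is strictly smaller than the exponent just found. Lemma~2 therefore forces $\Pr\{Y'\in\calA_n(U)\}\to0$. The convergence is uniform in the fixed digits, as we may choose the worst ones for each $n$.

Now, $Y'$ is a function of $D_1,\ldots,D_{k-1}$ and the path of $\xi$. Fano's inequality gives $H(D_k\mid D_1,\ldots,D_{k-1},\xi_T)=o(n)$. At most $\alpha/(\alpha-\kappa)$ indices $k$ were excluded, so
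\[
\liminf_{n\to\infty}\frac1nI(U;\xi_{T_*})\ge R-\frac{\alpha R}{(\alpha-\kappa)K}-2\gamma(T-T_*),
\]
where the last term comes from $J'\le2\gamma$. Let $K\to\infty$ and then $T\downarrow T_*$, and select a diagonal sequence of sets. \hfill$\Box$

\medskip
Since $\frac1nI(U;\xi_{T_*})\le\frac12\ln(1+\gamma T_*)$, Lemma~3 gives $\gamma\ge(e^{2R}-1)/T_*$. This is part (a).

\medskip\noindent\emph{Step 4: The posterior mean stays near a Gaussian process.}
From now on, $\lambda\le\lambda_{\rm c}(R)$, $T=T(R,\lambda)$, and $p$ is given by (\ref{p}). Then $p\le2$, and hence $T\ge\frac14\ge(1+\sqrt\alpha)^{-2}$. Thus $T_*=T$, and part (a) gives $\gamma\ge\Gamma$.

Take sets $\calU_n$ from Lemma~3. The bounded variable $J(T)$ is at most $R+\op$, and its mean tends to $R$. So $J(T)=R+\op$, and by Lemma~1,
\begin{equation}\label{above}
J(s)\ge J_0(s)-\op\quad\text{uniformly in }s.
\end{equation}
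Define $\eta(s)=\Gamma/(1+\Gamma s)=2J_0'(s)$ and $V_s=\int_0^s\eta\dd W$. The process $V$ depends on the modulator only through the Brownian motion $W$. We claim that
\begin{equation}\label{spare}
\frac1n\int_0^Tp^2\|m-V\|^2\dd s\le\gamma-\Gamma+\op .
\end{equation}
To prove this, write
\[
\|m-V\|^2=\|X\|^2+\|V\|^2-2\ip XV-\|X-m\|^2-2\ip{X-m}{m-V}.
\]
By (\ref{orth}), the last term contributes $\op$ to (\ref{spare}). Since $\eta'=-\eta^2$, the vector $V_s$ is Gaussian with covariance $[\Gamma-\eta(s)]I$, and so $\|V_s\|^2=n[\Gamma-\eta(s)]+O(\sqrt n)$. Moreover,
\begin{align*}
\ip X{V_s}&=\int_0^s\eta\|X-m\|^2\dd t+\int_0^s\eta\ip m{X-m}\dd t+\int_0^s\eta\ip X{\mathrm dB}\\
&=2n\int_0^s\eta\dd J+O(\sqrt n).
\end{align*}
Both error terms are meant in $L^2$ and are uniform in $s$. Changing the order of integration, we find that the left--hand side of (\ref{spare}) is at most
\begin{equation}\label{linear}
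\gamma+\int_0^Tp^2(\Gamma-\eta)\dd s-2\int_0^T\omega\dd J+\op,\qquad \omega(s)=p^2(s)+2\eta(s)\int_s^Tp^2\dd t .
\end{equation}
From (\ref{p}), $p'=p(p-1)\eta$. Since $p\le2$, it follows that
\[
\omega'=2\eta p^2(p-2)-2\eta^2\int_s^Tp^2\dd t\le0 .
\]
Thus $\int_0^T\omega\dd J=\omega(T)J(T)-\int_0^T\omega'J\dd s$ is a non--decreasing functional of $J$. By (\ref{above}), we may replace $J$ with $J_0$ in (\ref{linear}). Finally,
\[
2\int_0^T\omega\dd J_0=\int_0^Tp^2\eta\dd s+2\int_0^Tp^2(\Gamma-\eta)\dd s .
\]
Substituting this and using $\int_0^Tp^2\dd s=1$, we obtain (\ref{spare}).

\medskip\noindent\emph{Step 5: Two remote intervals produce the same output.}
Fix $M\ge2$. Apply Lemma~3 to each of the intervals $[j/M,(j+\frac12)/M]$, $j=0,\ldots,M-1$, and let $m^j(s,\xi)$ be the corresponding posterior mean function. Its Jacobian in $\xi$ is a posterior covariance matrix, so it is Lipschitz in $\xi$.

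Take a single Brownian motion $W$, and let $\xi^j$ be the unique strong solution of
\[
\mathrm d\xi^j_s=m^j(s,\xi^j_s)\dd s+\mathrm dW_s,\qquad \xi^j_0=0.
\]
Then draw $U^j$ from the $j$--th posterior distribution at $\xi^j_T$. By uniqueness in law, each pair $(U^j,\xi^j)$ is distributed as in Step~1, and its innovation is $W$. Each $\xi^j$ generates the same filtration as $W$. Hence every process $m^k_s=m^k(s,\xi^k_s)$ is adapted to every $\xi^j$.

The process $V$ is now the same for all $j$. Any $M$ vectors of squared norm at most $D$ in a Hilbert space include two whose squared distance is at most $2MD/(M-1)$. Apply this to the paths $m^j-V$, using (\ref{spare}). For every $\epsilon>0$, there is then a fixed pair $j\ne k$ such that, for infinitely many $n$,
\begin{equation}\label{pair}
\frac1{8n}\int_0^Tp^2\|m^j-m^k\|^2\dd s\le\frac{M(\gamma-\Gamma)}{4(M-1)}+\epsilon
\end{equation}
with probability at least $1/M^2$.

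Use $b=(m^j+m^k)/2$ in (\ref{fake}). The fake output $Y'$ is the \emph{same} random vector for $j$ and for $k$. By (\ref{price2}) and (\ref{pair}), with probability at least $1/M^2-o(1)$, both prices are at most
\[
c=\lambda+\frac{M(\gamma-\Gamma)}{4(M-1)}+2\epsilon .
\]
Since $|U^j-U^k|\ge1/(2M)$, the estimate $g_n[Y']$ is farther than $\delta=1/(5M)$ from at least one of $U^j$ and $U^k$. So the hypothesis of Lemma~2 holds for one of the two intervals, with $\calA_n(u)=\{y:|g_n[y]-u|>\delta\}$. By (\ref{c3}), $\mu\le c$. Letting $\epsilon\to0$ and $M\to\infty$ gives $\mu\le\lambda+(\gamma-\Gamma)/4$. Together with $\gamma\ge\Gamma$, this is part (b). \hfill$\Box$

\section*{IV. Achievability}

\noindent\emph{A. Spending the spare power on the coarse value.}
The converse indicates what to build. Inequality (\ref{spare}) says that only the power $\gamma-\Gamma$ is available for separating remote intervals, and Step~5 loses nothing, as $M\to\infty$, if that power is placed in orthogonal directions. We therefore append an orthogonal pilot to an ordinary code, much as the spare power is used as an offset in \cite{NSD}. Each interval receives its own independent codebook, so that the exponent of the code adds to that of the pilot.

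Let $\lambda\le\lambda_{\rm c}(R)$, $\gamma\ge\Gamma=\Gamma(R,\lambda)$ and $\theta=p_1-1\in(0,1]$. Put $M=\lfloor\sqrt n\rfloor$, $n'=n-M$ and $L=2\lceil e^{nR}\rceil$. For each of $M$ classes, draw $L$ codewords $x_{ji}\in\mathbb R^{n'}$ independently from the law $N(0,\Gamma I)$ conditioned on $n'\Gamma-1\le\|x\|^2\le n'\Gamma$. In the remaining $M$ coordinates, class $j$ sends $\sqrt{n(\gamma-\Gamma)}$ times the $j$--th unit vector.

Let $\phi$ be the standard Gaussian density on $\mathbb R^{n'}$, and define
\[
F(y)=\E\{\phi(y-x_{11})^{1/(1+\theta)}\},\qquad \epsilon_n=L^\theta\int F(y)^{1+\theta}\dd y .
\]
We evaluate $\epsilon_n$ as in \cite[Sect.~7.4]{Ga}. Let $\tau=(1-p_0/p_1)/(2\Gamma)$. The codeword density is at most $O(\sqrt n)\,e^{\tau(\|x\|^2-n'\Gamma)}$ times the density of $N(0,\Gamma I)$. With this bound the integral factorizes, and each coordinate contributes
\[
\exp\left\{-(1+\theta)\tau\Gamma-\frac12\ln(1-2\tau\Gamma)-\frac\theta2\ln\left(1-2\tau\Gamma+\frac\Gamma{1+\theta}\right)\right\}=e^{-\lambda-\theta R}.
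\]
Here we used (\ref{closed}) and the identity $(p_0+\Gamma)/p_1=e^{2R}$. Hence $\epsilon_n\le e^{-n\lambda+o(n)}$.

The receiver first selects the class whose average likelihood, including the pilot, is largest. It then decodes within that class by maximum likelihood. By Gallager's bound \cite[Theorem~5.6.1]{Ga}, maximum likelihood decoding within the true class has ensemble--average error probability at most $\epsilon_n$.

For the class decision, let $P_j(y)=\frac1L\sum_i\phi(y-x_{ji})$. Since $(1+\theta)/2\le1$, Jensen's inequality gives
\[
\E\sqrt{P_j(y)}\le L^{-1/2}\,\E\left[\sum_i\phi(y-x_{ji})^{1/(1+\theta)}\right]^{(1+\theta)/2}\le L^{\theta/2}F(y)^{(1+\theta)/2}.
\]
By independence, $\E\int\sqrt{P_jP_k}\dd y\le\epsilon_n$ for $j\ne k$. The Bhattacharyya coefficient of two pilots is $e^{-n(\gamma-\Gamma)/4}$. So the average probability of a wrong class is at most $\epsilon_n'=M\epsilon_ne^{-n(\gamma-\Gamma)/4}$.

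Give each codeword a score: its within--class error probability divided by $\epsilon_n$, plus its class error probability divided by $\epsilon_n'$. Some code has average score at most 2. In that code, at least half of the codewords of \emph{every} class have score at most $4M$. Divide $[0,1]$ into $M$ equal intervals and each interval into $L/2$ equal cells, and assign such codewords of class $j$ to the cells of interval $j$.

The decoder is left unchanged. It outputs the midpoint of the decoded cell or, if the decoded codeword is unused, the midpoint of the decoded interval. We declare an outage whenever the decoded codeword is wrong, which has probability at most $4M(\epsilon_n+\epsilon_n')$. Outside the outage event, the error is at most $e^{-nR}$. The error exceeds $1/M$ with probability at most $4M\epsilon_n'$. Combining this with Theorem~1(b), we arrive at the exact trade-off.

\begin{theorem}
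Let $\alpha\ge1$, $R>0$ and $0<\lambda\le\lambda_{\rm c}(R)$. A system that attains $(R,\lambda,\mu)$ exists if and only if $\gamma\ge\Gamma(R,\lambda)+4[\mu-\lambda]_+$.
\end{theorem}

As $\lambda\downarrow0$, the best gross--error exponent tends to $(1+\gamma-e^{2R})/4$. For fixed $\lambda<\frac12\ln\frac e2$, it follows from (\ref{limit}) that the best $R$ is
\[
\frac12\ln\frac{\gamma-4\mu}{1+w(\lambda)}+o(1)\qquad\text{as }\gamma-4\mu\to\infty .
\]

\medskip\noindent\emph{B. A bounded penalty without outage.}
The second term of Theorem~1(a) arose because an error of $e^{nt}$ cells needs only the exponent $\alpha t$. This suggests a layered code. A cloud of $e^{nt}$ codewords has radius of order $e^t\sqrt n$, while the guard zone that it needs has width only of order $\sqrt{\alpha tn}$. The relative losses are therefore summable over the layers, provided that we do not also lose a packing factor in each layer. To avoid that factor, we let the clouds overlap and delete the codewords that lie near a boundary. This idea is borrowed from padded random partitions of metric spaces \cite{MN}.

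Let $K=\lceil R/2\rceil$, and define
\[
t_k=\min\{2k,R\},\quad r_k=2\sqrt{\alpha k+1},\quad A_0=0,\quad A_k=e^{t_k-t_{k-1}}(A_{k-1}+2r_k).
\]
We construct ordered lists $\calL_0,\ldots,\calL_K$ of points in $\mathbb R^n$ with three properties:
\begin{itemize}
\item[(i)] $|\calL_k|\doteq e^{nt_k}$.
\item[(ii)] $\|x\|^2=nA_k^2+O(n^{3/4})$, uniformly over $x\in\calL_k$.
\item[(iii)] The position of $x$ in $\calL_k$ can be estimated from $x+Z$ so that the worst--case $\alpha$--th moment $S_k$ of the position error is at most $e^{o(n)}$.
\end{itemize}
Start with $\calL_0=\{0\}$. Given $\calL_{k-1}$, draw $N$ centers independently and uniformly from the sphere of squared radius $n(A_k^2-A_{k-1}^2)$. For a center $c$ and a point $a\in\calL_{k-1}$, call the pair $(c,a)$ \emph{good} if $|\ip ca|\le n^{3/4}$ and every other center is farther than $\|a\|+2r_k\sqrt n$ from $c+a$.

The first condition holds with probability $1-o(1)$, by Chebyshev's inequality, and it implies (ii) for $c+a$. When it holds, the ball in the second condition lies in a cone with vertex at the origin and half--angle $\beta$, where
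\[
\sin\beta=\frac{A_{k-1}+2r_k}{A_k}+o(1)=e^{-(t_k-t_{k-1})}+o(1).
\]
Such a cone contains a fraction at most $(\sin\beta)^{n-1}$ of the sphere. We can therefore choose $N\doteq e^{n(t_k-t_{k-1})}$ so that each pair is bad with probability at most $1/4$.

Fix centers for which at most a quarter of the pairs are bad. At least half of the centers then form good pairs with at least half of $\calL_{k-1}$. Keep only these centers. For each of them, keep exactly $\lceil|\calL_{k-1}|/2\rceil$ points $c+a$ that come from good pairs. List the points center by center, in the order inherited from $\calL_{k-1}$. The resulting list $\calL_k$ satisfies (i) and (ii).

To decode, find the nearest center, subtract it, and apply the decoder of $\calL_{k-1}$. Then move to the nearest position that was kept for this center. If the center is correct, the last move at most doubles the position error.

For a good pair, the triangle inequality shows that the half--space of points at least as close to another given center as to $c$ is at distance at least $r_k\sqrt n$ from $c+a$. Hence the center is wrong with probability at most $Ne^{-nr_k^2/2}$, and
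\[
S_k\le2^\alpha S_{k-1}+|\calL_k|^\alpha Ne^{-nr_k^2/2}.
\]
Since $r_k^2/2=2\alpha k+2\ge\alpha t_k+(t_k-t_{k-1})$, property (iii) follows.

Now quantize $[0,1]$ into $|\calL_K|$ equal cells, and map them in order to $\calL_K$. By (i) and (iii), the unconditional error cost is at most $e^{-n\alpha R+o(n)}$. As for the power, the recursion for $A_k$ and the Cauchy--Schwarz inequality give
\[
A_K^2e^{-2R}\le\left[\sum_{k=1}^\infty4\sqrt{\alpha k+1}\,e^{-2(k-1)}\right]^2\le\frac{16\alpha}{(1-e^{-2})^3}+\frac{16}{(1-e^{-2})^2}<25(1+\alpha).
\]
This establishes the next result.

\begin{theorem}
Let $\alpha\ge1$, $R>0$ and $\gamma\ge25(1+\alpha)e^{2R}$. Then $(R,\infty)$ is attained by a system whose outage sets are empty.
\end{theorem}

We can now verify (\ref{sat}). The lower bound follows from Theorem~1(a) and (\ref{limit}), and one term of the upper bound is Theorem~3. For the other term, put $\nu=1+w(\lambda)$. By the Chernoff bound,
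\begin{equation}\label{chernoff}
\Pr\{\|Z\|^2>n\nu\}\le e^{-\lambda n}.
\end{equation}
A maximal subset of the power ball with pairwise distances exceeding $2\sqrt{n\nu}$ has at least $[\gamma/(4\nu)]^{n/2}$ points. Using it as a channel code gives the penalty $4\nu$.

\medskip\noindent\emph{C. An example under the assumptions of \cite{M18}.}
The modulator of Theorem~3 has too many discontinuities for Assumption A.2 when $\lambda$ is large. One might suspect that this is the only reason why it violates (\ref{merhav}). We rule this out with a two--layer system whose inner layer is a continuous curve. For finite $\lambda$, put
\[
\nu=1+w(\lambda),\quad t=\tfrac12\ln\nu,\quad r^2=1+w(\alpha t),\quad A=5r\sqrt\nu,\quad N=\lceil e^{nt}\rceil .
\]

Draw $N+1$ vertices independently and uniformly from the ball of radius $A\sqrt n$, and join consecutive vertices by segments. Two non--adjacent segments \emph{collide} if their distance is at most $2r\sqrt n$. Mark $n+1$ equally spaced points on each segment. A collision puts two marked points within $2r\sqrt n+2A/\sqrt n$ of each other. A marked point gives weight at least $1/2$ to one endpoint of its segment. Conditioning on the other three vertices, we see that a collision has probability at most
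\[
\pi_n=(n+1)^2\left(\frac{4r}A+\frac4n\right)^n\doteq\left(\frac45\right)^ne^{-nt}.
\]
Each collision event shares a vertex with at most $6N$ others, and it is independent of all the rest. The Lov\'asz local lemma \cite[Chap.~5]{AS} states that all of these events can be avoided if $e\pi_n(6N+1)\le1$. This holds for large $n$, so we may fix a curve with no collisions.

For large $\gamma$, a maximal packing provides
\[
L=\left\lceil\left(\frac{\sqrt\gamma-A}{2(A+\sqrt\nu)}\right)^n\right\rceil
\]
centers in the ball of radius $(\sqrt\gamma-A)\sqrt n$, with pairwise distances exceeding $2(A+\sqrt\nu)\sqrt n$. Divide $[0,1]$ into $L$ equal intervals. On the $j$--th interval, let $f_n$ trace the curve translated to the $j$--th center, spending equal parameter length on each segment. The receiver finds the nearest center, and then the nearest point of its curve. The outage event is $\{\|Z\|^2>n\nu\}$, and it satisfies (\ref{chernoff}).

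Outside the outage event the center is correct, so the error is at most $1/L$. If also $\|Z\|\le r\sqrt n$, the decoded point lies on the correct segment or on an adjacent one, and the error is at most $2/(NL)$. By the Chernoff bound, $\Pr\{\|Z\|>r\sqrt n\}\le e^{-n\alpha t}\doteq N^{-\alpha}$. The conditional cost is therefore at most $(NL)^{-\alpha}e^{o(n)}$.

The outage set is the exterior of a ball whose radius is proportional to the standard deviation of the noise, so A.3 holds. The modulator is piecewise linear with fewer than $L$ discontinuities. Since $L$ is exponentially smaller than $M_n=(\gamma/\nu)^{n/2}$, A.2 holds as well. We summarize the example as follows.

\begin{theorem}
Let $\alpha\ge1$ and $0<\lambda<\infty$, and define $r$ and $A$ as above. For every sufficiently large $\gamma$, there is a system that satisfies Assumptions A.1--A.3 of \cite{M18}, has outage probability at most $e^{-\lambda n}$, and attains $(R,\lambda)$ with
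\[
R=\ln\frac{\sqrt\gamma-A}{10r+2}.
\]
\end{theorem}

As $\gamma\to\infty$, the power penalty of this system tends to $(10r+2)^2$. For fixed $\alpha$, this is $O(\ln\nu)$ as $\lambda\to\infty$, whereas (\ref{merhav}) asserts a penalty of at least $\nu$. Thus Theorem~1 of \cite{M18} fails for all sufficiently large $\lambda$, with the system allowed to depend on $\gamma$, as it is in Theorem~2 there. For instance, $\alpha=2$ and $\nu=2500$ give $r^2<20$ and a penalty below $2200$.

The step that fails is the tube--packing argument, which takes the non--outage spheres of different folds to be disjoint. In the example, the spheres of folds with nearby parameter values overlap. The resulting confusions are rare enough to be absorbed in the weak--noise cost.

\section*{V. Summary and Conclusion}

For power costs with $\alpha\ge1$ and for $\lambda\le\lambda_{\rm c}(R)$, we found the exact trade-off among the weak--noise, outage and gross--error exponents. Each unit of gross--error exponent beyond $\lambda$ costs four units of SNR. We also showed that the high--SNR power penalty of the outage constraint saturates at the order of $1+\alpha$. For arbitrary modulators, the bound (\ref{merhav}) is valid when $1+w(\lambda)\le(1+\sqrt\alpha)^2$, and it is false when $1+w(\lambda)>25(1+\alpha)$. For the mean square error, these two ranges include $\lambda\le1.5$ and $\lambda\ge35$, respectively.

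We have not determined (i) the three--way trade-off for $\lambda>\lambda_{\rm c}(R)$, (ii) the exact level at which the penalty saturates, or (iii) the smallest $\lambda$ at which (\ref{merhav}) fails.

\end{document}
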